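# Computational Universality of Back-Pressure Routing and Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Back-pressure control keeps queues stable whenever the load is strictly feasible, but its delay and long-run behavior have resisted analysis. We show that there is a fundamental obstacle: back-pressure can run arbitrary computations. This holds at arbitrarily light load, for a single flow over directed, interference-free links. Our model has slotted time and divisible traffic, and the links leaving a node share its buffer in proportion to their rates. Consequently, mean delay under Poisson arrivals is PSPACE-hard to approximate within any polynomial factor. With a second source and some conflicting links, the throughput of greedy back-pressure on $N$ nodes is PSPACE-hard to approximate within $N^{1-\epsilon}$. With constant arrivals and exact Shannon rates, there is a fixed network with bounded queues in which it is undecidable, given the initial backlogs, whether the schedule becomes periodic. Adding a source and one pair of interfering links makes boundedness undecidable for the batch convex approximations of back-pressure power control. Finally, exact power control can be chaotic on a two-user uplink.**

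***Index Terms*—Back-pressure routing, chaos, delay, greedy scheduling, periodicity, power control, PSPACE-hard problems, undecidability.**

## I. Introduction

For more than three decades, back-pressure has been the reference policy for multihop networks [2], [3]. It needs no routing tables or traffic statistics, and it attains maximal throughput. In wireless networks it calls for maximizing a backlog-weighted sum of link rates in every slot. This is the *back-pressure power control* (BPPC) problem.

Much less is known about what a stable network actually does. There are Lyapunov bounds on delay [3], heavy-traffic limits [4], and results for special topologies [5]. There are also reasons to expect simple behavior in general. The policy is closely related to a subgradient method [7], and max-weight trajectories stay near those of a nonexpansive fluid model [6].

Matskani, Sidiropoulos, and Tassiulas [1] turned this expectation into a design principle. After proving that BPPC is NP-hard, they observed that their simulated networks quickly settle into short push-pull cycles. They argued that bounded queues and constant arrivals force periodicity, possibly with a long period, and they built algorithms that reuse past solutions. In this picture, one slot is hard but the long run is simple.

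Here we show that the long run can be far harder than one slot, and that push-pull cycles are enough to make it so. In the model of Section II, we prove the following.

- For a single flow without interference, back-pressure can iterate any Boolean circuit. It does so from every initial state, and it tolerates small fluctuations of the arrivals (Claim 1).
- Under Poisson arrivals, mean delay in such networks is PSPACE-hard to approximate (Claim 2). With conflicts and a second source, so is the throughput of greedy back-pressure (Claim 3).
- With constant arrivals, exact rates, and given initial backlogs, eventual periodicity is undecidable (Claim 4). With a second source and two interfering links, so is boundedness under the batch algorithms of [1] (Claim 5).
- On a two-user uplink, exact BPPC is chaotic for an open set of parameters (Claim 6).

Earlier work is compared in Section VII. All proofs are in the Appendix.

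## II. System Model

A network is a directed graph with $N$ nodes, including one destination $d$. Let $W_i(t)$ be the backlog of node $i$ at the start of slot $t$, with $W_d\equiv0$. Link $\ell=(i,j)$ has differential backlog $D_\ell(t)=\max\{0,W_i(t)-W_j(t)\}$ and rate

$$c_\ell=\log(1+\gamma_\ell),\qquad \gamma_\ell=\frac{G_{\ell\ell}p_\ell}{V_\ell+\sum_{k\ne\ell}G_{k\ell}p_k}. \tag{1}$$

Here $p_\ell$ is the transmit power, $V_\ell$ is the noise power, and any spreading gain is absorbed in the gains $G_{k\ell}$. Rates are in bits, except in Section VI. In each slot, BPPC solves

$$\max_{0\le p_\ell\le P_\ell}\ \sum_\ell D_\ell(t)\,c_\ell . \tag{2}$$

As in [1], a link with $D_\ell(t)=0$ stays idle. A link with positive power is *active*, and the *schedule* is the sequence of sets of active links.

Traffic is divisible. The active links of a node read from its buffer concurrently, so link $\ell=(i,j)$ carries

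$$c_\ell\,\min\Big\{1,\ \frac{W_i(t)}{\sum_{k\text{ leaving }i}c_k}\Big\}. \tag{3}$$

Traffic that reaches a node during slot $t$ can be forwarded from slot $t+1$ on. Rule (3) is our assumption, since [1] does not specify how a short buffer is shared.

We call a network *plain* if it has one source $s$ and $G_{k\ell}=0$ for all $k\ne\ell$. In particular, its nodes can send and receive simultaneously. Each link then has a fixed capacity, and (2) reduces to the classical rule:

$$(i,j)\text{ is active in slot }t\iff W_i(t)>W_j(t).$$

The arrivals at $s$ are denoted by $A(t)$, and their nominal rate by $\lambda$. The *load* is $\lambda$ divided by the maximum $s$–$d$ flow.

Following Little's law, the *mean delay* is the long-run average of $\mathbb E\sum_iW_i(t)/\lambda$. Upper bounds on it refer to the limit superior, and lower bounds to the limit inferior.

## III. Universality

A *gate network* is a map $F:\{0,1\}^n\to\{0,1\}^n$ in which each $F_i$ is the OR or the NOR of a set $I_i$ of at most two variables. An empty OR equals 0.

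Any Boolean circuit for a map $\Phi:\{0,1\}^m\to\{0,1\}^m$ can be rewritten, with polynomial overhead, as $H$ layers of such gates, each reading only the preceding layer. Identifying the output layer with the input layer, called layer 0, gives a gate network. We call it the *ring* of $\Phi$. Then $H$ iterations of $F$ apply $\Phi$ once to layer 0.

**Claim 1:** Given a gate network $F$ on $n$ variables and an integer $K\ge2$, one can construct in polynomial time a plain network with at most $6n+5$ nodes, integer capacities, and load $1/K$, with the following property. For every initial backlog vector and every arrival sequence with $|A(t)-\lambda|\le\lambda/2000$,

$$y(t+3)=F(y(t))\quad\text{for all sufficiently large }t.$$

Here $y(t)\in\{0,1\}^n$ records which of $n$ designated links are active. Two sets of designated links are used in alternate slots.

For a ring, the content $\xi(t)$ of layer 0 therefore satisfies $\xi(t+3H)=\Phi(\xi(t))$. The network runs $3H$ interleaved orbits of $\Phi$, which we call *threads*.

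**Corollary 1:** There is a constant $c>0$ such that, for every integer $K\ge2$ and infinitely many $N$, some plain $N$-node network with constant arrivals at load $1/K$ has the following property. From every initial state, its schedule is eventually periodic with least period at least $2^{cN}$.

The construction has two steps.

### A. Comparator Systems

A *comparator system* is a directed graph with a bias $b_v$ on each node and a positive weight $w_{uv}$ on each arc. Its *levels* evolve by

$$x_v(t+1)=b_v+\sum_{u\to v}w_{uv}\,\mathbf 1\{x_u(t)>x_v(t)\}. \tag{4}$$

An arc is active when its indicator equals 1. A state is *admissible* if each $x_v$ equals $b_v$ plus the total weight of some subset of the arcs entering $v$.

The difficulty is that an active arc raises its own head, which disturbs the next comparison on that arc. We avoid this by letting a push-pull pair $k_0,k_1$ move nodes in and out of comparison range. Table I defines the system for $F$, with $i=1,\dots,n$ and $\sigma\in\{0,1\}$.

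**TABLE I. The comparator system of a gate network**

| Node | Bias | Incoming arcs (tail: weight) |
|---|---|---|
| $r$ | 46 | none |
| $k_0$ | −100 | $r$: 200 |
| $k_1$ | −90 | $k_0$: 200 |
| $u_{i\sigma}$ | −6 | $k_\sigma$: 4; $g_{i\sigma}$: 8 |
| $g_{i\sigma}$, for a NOR gate | 0 | $k_\sigma$: 40; $r$: 4; $u_{j,1-\sigma}$: 4 for each $j\in I_i$ |
| $g_{i\sigma}$, for an OR gate | 0 | $k_\sigma$: 40; $e_{i\sigma}$: 4 |
| $e_{i\sigma}$, for an OR gate | 5 | $k_\sigma$: 38; $u_{j,1-\sigma}$: 4 for each $j\in I_i$ |

**Lemma 1:** In an admissible state of this system, the two ends of an arc never have equal levels. Start from any admissible state at time 0. From time 2 on, exactly one of $k_0,k_1$ has a positive level, and they alternate. Say that $t$ has *type* $\sigma$ if $k_\sigma$ is the positive one.

If $t\ge4$ has type $\sigma$, then $g_{i\sigma}$ has level $4y_i(t)$ with $y_i(t)\in\{0,1\}$. The node $u_{i\sigma}$ has level 2 at time $t$ and level $8y_i(t)-2$ at time $t+1$. Moreover, $y(t+3)=F(y(t))$.

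The designated links in a slot of type $\sigma$ will be $g_{i\sigma}\to u_{i\sigma}$.

### B. Realization by Back-Pressure

Turn each node of a comparator system into a *relay*, and add $s$ and $d$. Choose an integer $Q\ge10^6KN$, where $N$ counts all nodes of the final network, and put $C=2KQ$. The capacities are

$$s\to v:\ K(Q+b_v),\qquad s\to d:\ 5K^2Q,\qquad v\to d:\ C,\qquad u\to v:\ 2Kw_{uv}. \tag{5}$$

Define $\lambda$ so that $K\lambda$ is the total capacity leaving $s$. The load is then $1/K$.

Each relay will be emptied and refilled in every slot, so errors do not accumulate. Fluctuations at the source move all relays almost equally, so they nearly cancel in comparisons.

Put $\delta=1/2000$ and $\beta(t)=W_s(t)/\lambda$. Call slot $t$ *regular* if $|\beta(t)-1|\le\delta$.

**Lemma 2:** Suppose that the comparator system has integer data, $|b_v|\le100$, total weight at most 200 into each node, and no ties along arcs in admissible states. After a finite transient, every relay holds at most $C$, and

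$$W_s(t+1)=\max\{0,W_s(t)-K\lambda\}+A(t). \tag{6}$$

If slots $t_0,\dots,t_1$ come after this transient and are all regular, there is an admissible trajectory of (4) with

$$|W_v(t)-\beta(t-1)Q-x_v(t)|\le0.35,\qquad t_0+2\le t\le t_1. \tag{7}$$

In these slots, a link between relays is active exactly when its arc is. The same conclusions hold, with 0.45 in (7), if each relay receives up to 0.1 units of additional traffic per slot.

## IV. Complexity of Delay and Throughput

### A. Delay

Poisson arrivals occasionally leave the range allowed in Claim 1, and the computation may then be corrupted. However, the network recovers from every state. A computation that restarts itself periodically therefore determines the long-run averages.

**Claim 2:** Fix integers $K\ge2$ and $\kappa\ge1$. Consider plain networks with polynomially bounded integer capacities and i.i.d. Poisson arrivals at load $1/K$. It is PSPACE-hard to distinguish between the following cases:

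1. The mean delay is at most $14K$ from every initial state.
2. The mean delay is at least $N^\kappa$ from every initial state.

In these networks, (2) is trivial and the capacity is an ordinary maximum flow. The hardness comes entirely from the dynamics.

Claim 2 also limits methods of proof. Unless NP = PSPACE, no system of polynomial-size, efficiently checkable certificates can always bound the delay to within a polynomial factor. This includes certificates based on Lyapunov functions.

### B. Throughput of Greedy Back-Pressure

Since (2) is NP-hard under interference, it is usually solved approximately. When interference is modeled by pairs of conflicting links, the standard heuristic is *greedy back-pressure* [8], [9]. It scans the links with $D_\ell>0$ in decreasing order of $D_\ell c_\ell$. It activates each link that conflicts with none already chosen.

For such a policy, the hardness extends to throughput. Call a network *rate stable* if $\sum_iW_i(t)/t\to0$ almost surely.

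**Claim 3:** Fix $\epsilon>0$. Consider greedy back-pressure in networks with pairwise conflicts, one destination, and two independent Poisson sources. The first source has a given rate, and the second has rate $\mu$. It is PSPACE-hard to distinguish between the following cases:

1. The network is rate stable for all $\mu\le N^{1-\epsilon}$, from every initial state.
2. The network is rate stable for no $\mu\ge1/5$, from any initial state.

## V. Undecidability

The periodicity argument in [1] rests on a bounded system having finitely many states. That is correct for indivisible packets. However, the rates (1) are generally incommensurable, and a bounded backlog can then store an unbounded integer. Let

$$\theta=\log_2(3/2),\qquad 1-\theta=\log_2(4/3).$$

These are the Shannon rates at signal-to-noise ratios $1/2$ and $1/3$.

**Claim 4:** There is a fixed plain network, with capacities in $\mathbb N\cup\{\theta,1-\theta\}$ and constant integer arrivals at load below 1, and a computable sequence of initial backlog vectors $W^{(n)}$ with entries in $\frac12\mathbb Z+\theta\mathbb Z$, such that:

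1. From every $W^{(n)}$, the backlogs remain bounded.
2. From every $W^{(n)}$, the schedule either eventually has period two or is not eventually periodic.
3. Given $n$, it is undecidable which alternative holds.

We turn next to the batch algorithms of [1]. They maximize the surrogate

$$\sum_{\ell:\,D_\ell>0}D_\ell\,\alpha_\ell\log\gamma_\ell , \tag{8}$$

which is concave in the logarithms of the powers. `Batch High-SINR` uses $\alpha_\ell=1$. `Batch Successive Approximation` starts from that solution, sets $\alpha_\ell=\gamma_\ell/(1+\gamma_\ell)$, and repeats. Their stability was assessed in [1] by simulation. No procedure can settle it in general.

**Claim 5:** There is a fixed network with two sources, constant arrivals strictly inside the capacity region, and exactly one pair of interfering links, in which the following problem is undecidable: given initial backlogs in $\frac12\mathbb Z+\theta\mathbb Z$, do the backlogs remain bounded under `Batch High-SINR`? The same holds for `Batch Successive Approximation`, with any number of tightening steps.

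Claims 4 and 5 use exact arithmetic and prescribed initial states. Claims 1–3 need no prescribed initial state and allow random arrivals.

## VI. Chaotic Power Control

The preceding networks are engineered. With continuous power control, periodicity fails in a much simpler system.

Let nodes 1 and 2 each have one link, to a common destination, with unit path gains, unit noise, and spreading gain 100. In nats, the rates are

$$c_1=\ln\Big(1+\frac{p_1}{1+p_2/100}\Big),\qquad c_2=\ln\Big(1+\frac{p_2}{1+p_1/100}\Big).$$

Take $P_1=0.1$, $P_2=100$, and constant arrivals $\lambda_1=0.003$, $\lambda_2=4$. No buffer is shared between links here.

**Claim 6:** Run exact BPPC from $W_2(0)=\lambda_2$ and $W_1(0)\in[0,1]$. The backlogs remain bounded. For all but countably many $W_1(0)$, neither the backlogs nor the powers approach a periodic sequence, and

$$\Big|\frac{dW_1(t)}{dW_1(0)}\Big|\ge c\,10^{t/17}$$

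for a constant $c>0$. The same holds for all gains, noise powers, power limits, and arrival rates sufficiently close to these.

## VII. Prior Art

*Complexity.* Papadimitriou and Tsitsiklis [10] proved that finding an optimal control for a queueing network is intractable. Shah, Tse, and Tsitsiklis [11] proved that low-delay scheduling is hard under general interference constraints. Like the NP-hardness result in [1], these results concern choosing good actions. Claim 2 concerns evaluating the standard policy when its actions are trivial to compute. For greedy policies, local pooling gives sufficient conditions for stability [8], [9]. Claim 3 shows that the actual stability region can be intractable even to approximate.

*Undecidability.* The closest results are those of Gamarnik [12] on constrained random walks, and of Gamarnik and Katz [13] on multiclass networks with buffer priorities. We follow them in simulating counter machines [14]. In those works, the transition rules or priorities are part of the instance, and the counters are unbounded coordinates or queues. In Claim 4, the policy is prescribed and throughput optimal, there is one traffic class, and every queue is bounded.

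*Periodicity and chaos.* Long and Narayanan [15] proved that the diffusion game eventually has period one or two. That game is the back-pressure rule on an undirected unit-capacity graph, with no arrivals and with negative backlogs allowed. For chip firing, where nodes fire at fixed thresholds, universality and superpolynomial periods are known [16], [17]. Chaos is known in switched flow systems [18] and in learning dynamics for routing games [19]. The proof of Claim 6 uses the same classical tool, reduction to an interval map.

## VIII. Conclusion

Throughput optimality places few limits on what back-pressure does within its bounded operating range. In the model studied here, a lightly loaded single flow can carry out any polynomial-space computation, and its mean delay can reveal the answer. With exact Shannon rates, bounded queues can carry out any computation at all. Once the per-slot problem is solved approximately, that computation can determine stability.

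These are worst-case results, and they do not contradict the short cycles observed in [1]. They show that a general explanation of such cycles must use additional structure. Our universal networks have directed links and cycles, and they rely on (3). Whether reciprocal or half-duplex networks are universal remains open here.

## Appendix

### *Proof of Lemma 1*

In an admissible state:

- $r$ has level 46, $k_0$ has level $\pm100$, and $k_1$ has level $-90$ or $110$;
- the $u$ nodes have levels in $\{-6,-2,2,6\}$;
- the $g$ nodes have levels in $[0,52]$ that are multiples of 4;
- the $e$ nodes have odd levels in $[5,51]$.

Hence no arc has a tie.

The level of $k_0$ alternates. If it is low at time $t$, then $k_1$ is low at $t+1$ and high at $t+2$. So the two clock nodes are in opposite phases from time 2 on. The arcs from $k_\sigma$ to the $u$, $g$, and $e$ nodes are then active exactly in slots of type $\sigma$.

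Let $t\ge2$ have type $\sigma$. At time $t+1$, the nodes $g_{i\sigma}$ and $e_{i\sigma}$ have levels at least 40. In that slot, no arc from a $u$ node or a clock node into them is active, while $g_{i\sigma}\to u_{i\sigma}$ is active. Therefore, at time $t+2$, the levels of $g_{i\sigma}$, $e_{i\sigma}$, and $u_{i\sigma}$ are respectively 0 or 4, exactly 5, and exactly 2.

Now let $t\ge4$ have type $\sigma$. The arc $g_{j\sigma}\to u_{j\sigma}$ is active exactly when $y_j(t)=1$. So $u_{j\sigma}$ has level $8y_j(t)-2\in\{-2,6\}$ at time $t+1$. The heads of its outgoing arcs then have levels in $\{0,4,5\}$, so those arcs are active exactly when $y_j(t)=1$.

Put $\nu=\sum_{j\in I_i}y_j(t)$ and consider time $t+2$.

- For a NOR gate, $g_{i,1-\sigma}$ has level $44+4\nu$. Its arc from $r$ is active exactly when $\nu=0$.
- For an OR gate, $g_{i,1-\sigma}$ has level 44 and $e_{i,1-\sigma}$ has level $43+4\nu$. The arc between them is active exactly when $\nu\ge1$.

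No other arc into $g_{i,1-\sigma}$ is active in this slot. Its level at time $t+3$ is thus $4F_i(y(t))$. ∎

### *Proof of Lemma 2*

The total capacity into a relay is at most $K(Q+100)+400K<C-1$. Its link to $d$ has capacity $C$ and is active whenever the relay is nonempty. After finitely many slots, every relay therefore holds at most $C$ and sends its whole backlog in every slot.

If $W_s\le2C$, the link $s\to d$ alone has enough capacity to empty the source. If $W_s>2C$, all links of the source are active. This gives (6). Since $\lambda\ge5KQ$, all links of the source are active in a regular slot. These arguments use only that the out-neighbors of $s$ hold at most $2C$.

In a regular slot $t$, relay $v$ receives exactly $\beta(t)(Q+b_v)$ from the source, and at most $400K$ from other relays. Hence $|W_v(t)/Q-1|\le2\delta$ for $t_0+1\le t\le t_1$.

By (3), an active link $u\to v$ then carries

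$$\frac{w_{uv}W_u(t)}{Q+w'},$$

where $w'\le200N\le\delta Q$ is the total weight of the active arcs leaving $u$. This amount is within $3\delta w_{uv}$ of $w_{uv}$.

For $t\ge t_0+2$, define $x_v(t)$ as $b_v$ plus the weights of the relay links into $v$ that were active in slot $t-1$. This state is admissible, and the error in (7) is at most $100\delta+600\delta=0.35$.

The levels at the ends of an arc differ by at least 1. So $W_u(t)>W_v(t)$ exactly when $x_u(t)>x_v(t)$, and $x$ obeys (4). Additional traffic of 0.1 preserves the earlier bounds and raises the error to at most $0.45<1/2$. ∎

### *Proof of Claim 1 and Corollary 1*

By (6) and the bound $A(t)\le(1+\delta)\lambda<K\lambda$, eventually $W_s(t+1)=A(t)$ in every slot. All later slots are regular. Lemmas 1 and 2 now give Claim 1.

For the corollary, let $\Phi$ act on bits $a_1,\dots,a_m$ and carries $z_2,\dots,z_{m+1}$ by

$$a_i'=a_i\oplus z_i,\qquad z_{i+1}'=a_i\wedge z_i,\qquad z_1\equiv1.$$

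This circuit has constant depth, so its ring has $O(m)$ gates.

On a periodic orbit, $a_i$ flips whenever $z_i=1$, and exactly half of the flips produce a carry. Thus $z_{i+1}=1$ half as often as $z_i=1$, and every period of $\Phi$ is divisible by $2^m$.

The schedule is eventually periodic because (4) has finitely many admissible states. Any period of the schedule is a period of $y$, and hence of each thread. It is therefore at least $2^m$. ∎

### *Proof of Claim 2*

*Step 1: A self-restarting computation.* Fix a polynomial-space machine for a PSPACE-complete language, and an input. Let $\Phi$ act on a machine configuration, a cyclic binary counter whose period exceeds the running time, and an answer bit.

In each iteration, the counter advances and the machine takes one step, with halting configurations left unchanged. When the counter wraps around, the answer bit records whether the configuration is accepting, and the configuration is reset to the initial one. From any state, the answer bit is permanently correct after the second wraparound.

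Let $y_*$ be this bit in layer 0 of the ring of $\Phi$. By padding, we may assume that $N$ is large in terms of $K$ and $\kappa$.

*Step 2: A delay amplifier.* Add a comparator node $a$ with bias 4 and an arc $u_{*0}\to a$ of weight 4. This creates no ties. Realize the system by (5), with $Q=10^6KN$.

Put $R=2N^{\kappa+2}$ and $C'=20RC$. Add nodes $a',f,h_1,\dots,h_4,q_1,q_2$ with the following links.

| Tail | Heads and capacities |
|---|---|
| $s$ | $a'$: $K(Q+6)$; $f$: $0.14KQ$ |
| $a$ | $a'$: $C$ |
| $a'$ | $d$: $12C$; each $h_i$: $2C$ |
| $f$ | $d$, $q_1$, $q_2$: $C$ each; each $h_i$: $RC$ |
| $h_i$ | $d$: $(R+3)C$ |
| $q_1$ | $d$: $C'$; $q_2$: $(R-1)C'$ |
| $q_2$ | $q_1$: $RC'$ |

As before, $K\lambda$ is the total capacity leaving $s$. The load is $1/K$, and $NQ/2\le\lambda\le3NQ$.

For each of $a',f,h_i$, the capacity to $d$ exceeds the total incoming capacity. After a finite transient, these nodes send their whole backlog in every slot. Also $W_{a'}\le2C$, $W_f\le C$, and $\sum_iW_{h_i}\le3C$. The proof of Lemma 2 therefore still applies.

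*Step 3: Almost all slots are good.* The recursion (6) has negative drift and regenerates whenever the source is emptied. In stationarity, Chernoff bounds show that the probability of an irregular slot is at most

$$2e^{-\delta^2\lambda/3}+\sum_{j\ge1}e^{-j\lambda/3}\le3e^{-N^2/12}.$$

The first term covers an atypical arrival. The sum covers leftover backlog, which requires that the last $j$ arrivals exceed $2j\lambda$ for some $j$.

Choose $T=2^{O(N)}$ so that, after $T$ consecutive regular slots, $y_*$ has been correct in all threads for at least $R+20$ slots. Call a slot *good* if it ends such a run. The long-run fraction $\eta$ of slots that are not good exists, almost surely and in mean, and

$$\eta\le3Te^{-N^2/12}=e^{-\Omega(N^2)}. \tag{9}$$

*Step 4: The answer controls the flow into the loop.* Consider a regular stretch in which $y_*$ is constant, and discard its first ten slots. Below, $\approx$ means equality within $0.5\%$.

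By Lemma 1, $a$ has level 8 at times of type 0 if $y_*=1$. In all other cases it has level 4. Node $a'$ has level 6, in the sense of (7), unless it has just received traffic from $a$. Thus $a\to a'$ is active exactly in slots of type 0 with $y_*=1$, and it then carries half of $W_a$.

It follows that $W_{a'}\approx1.5Q$ at times of type 1 if $y_*=1$, and $W_{a'}\approx Q$ otherwise. Throughout, $W_f\approx0.14Q$.

Each $h_i$ receives at most $W_{a'}/7+W_f<0.4Q$ per slot. So all four links $a'\to h_i$ are active, and each carries $W_{a'}/10$. There are two cases.

- If $y_*=0$, some $h_i$ has received at most a quarter of $W_f$. It holds at most $0.136Q<W_f$, so a link of capacity $RC$ leaves $f$ in every slot. Hence $q_1$ and $q_2$ together receive at most $Q/R$ per slot.
- If $y_*=1$, then at times of type 0 every $h_i$ holds at least $0.149Q>W_f$. In those slots, each active link $f\to q_j$ carries at least $W_f/3\ge Q/25$.

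*Step 5: The rejecting case.* Let $S=W_{q_1}+W_{q_2}$, and let $L(t)$ be the amount sent on $q_1\to d$. Then $L(t)\ge\min\{C',W_{q_1}(t)/R\}$. If $q_2$ holds more than $q_1$, it sends $\min\{RC',W_{q_2}\}$ to $q_1$. Therefore, in every slot,

$$L(t)+L(t+1)\ge\min\{C',S(t)/(2R)\}. \tag{10}$$

The inflow to the loop is at most $2C$ per slot. By (10), $S$ drops by at least $C$ over two slots whenever $S\ge10RC$. So eventually $S\le C'$ at all times.

Summing (10) shows that the time average of $S$ is at most $4R$ times the average inflow. If the machine rejects, this is at most $4R(Q/R+2C\eta)\le5Q$, by (9).

By Kingman's bound for (6), the source holds at most $\lambda+1$ on average. The other nodes together hold at most $3CN\le12K\lambda$. The mean delay is thus at most $12K+3\le14K$.

*Step 6: The accepting case.* Let $M=\max\{W_{q_1},W_{q_2}\}$. Since $S\le C'$, each slot has one of three forms:

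- If $W_{q_1}>W_{q_2}$, then $q_1$ empties and passes $(1-1/R)M$ to $q_2$.
- If $W_{q_2}>W_{q_1}$, then $q_2$ empties and passes $M$ to $q_1$.
- If the two are equal, then $q_1$ empties into $d$ and $q_2$ keeps $M$.

In each case, a node of smallest backlog ends the slot with at least $(1-1/R)M$ plus its inflow from $f$. The other node ends with only its inflow from $f$, which is at most $W_f/2$.

During the stretch in Step 4, the link from $f$ to a node of smallest backlog is therefore always active. Hence

$$M(t+1)\ge(1-1/R)M(t)+\tfrac{Q}{25}\,\mathbf 1\{t\text{ has type }0\}.$$

Since $(1-1/R)^R\ge1/4$, we get $M\ge RQ/200$ in every good slot. The mean delay is at least $(1-\eta)R/(600N)\ge N^\kappa$. ∎

### *Proof of Claim 3*

Take the ring from Step 1 above. Add $m$ comparator nodes $r_1,\dots,r_m$ with bias 0 and no arcs, and realize the system by (5) with $K=2$.

Add a source $s'$ of rate $\mu$, with links of capacity $1/10$ to $r_1,\dots,r_m,u_{*0},u_{*1}$. Each of the last two links conflicts with every other link leaving $s'$. There are no further conflicts.

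Lemma 2 applies with error 0.45, and so does (9). In a good slot, the $r_j$ have level 0, one of $u_{*0},u_{*1}$ has level 2, and the other has level $8y_*-2$. Among the links leaving $s'$, the greedy policy first considers the one whose receiver has the smallest backlog.

If the machine rejects, that receiver is the node at level $-2$. At most one link from $s'$ is then active in a good slot. The long-run service rate is at most $(1+\eta m)/10<1/5$, so $W_{s'}$ grows linearly for $\mu\ge1/5$.

If the machine accepts, that receiver is some $r_j$. All $m$ links to the $r_j$ are then active in every good slot with $W_{s'}>C$. Up to an additive constant and one slot's arrivals, $W_{s'}$ is dominated by a single queue served at rate $m/10$ in good slots. By the strong law, $W_{s'}(t)/t\to0$ whenever $\mu\le m/20$. The rest of the network is rate stable by Lemma 2.

Finally, take $m$ polynomially large in the size of the ring, so that $m/20\ge N^{1-\epsilon}$. ∎

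### *Proof of Claim 4*

There is a two-counter machine for which it is undecidable, given $n\ge1$, whether it halts from counter values $(n,0)$ [14, Ch. 14]. Add a third counter that is incremented at every step until the machine halts. The finite control can remember which counters are zero, provided it learns after each decrement whether the result is zero.

*Step 1: Counters in bounded space.* A *dial* stores a number in $(9,10]$. It supports the addition of $\theta$ or $1-\theta$. If the result exceeds 10, the dial subtracts 1 and reports an *overflow*.

Represent a counter value $j$ by two dials holding

$$10+j\theta-\lceil j\theta\rceil\qquad\text{and}\qquad10-j\theta-\lceil-j\theta\rceil .$$

Since $\theta$ is irrational, their sum is 20 if $j=0$ and 19 otherwise.

To increment, add $\theta$ to the first dial and $1-\theta$ to the second. To decrement, exchange these amounts. Either operation adds 1 in total. Hence a decrement from $j\ge1$ reaches zero exactly when neither dial overflows.

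*Step 2: The control.* Encode the control state in layer 0 of a ring of even depth $H\ge4$. Include one command bit for each of the two additions on each of the six dials. Treat the overflow reports as extra inputs located in layer 2. The remaining layers compute the next control state. The halting state is a fixed point that issues no commands.

One thread runs the machine. It occupies layer 0 at times divisible by $3H$, which we take to have type 0. All other threads rest in the halting state.

*Step 3: Realizing a dial.* Use (5) with $K=2$, $A(t)\equiv\lambda$, and $W_s(0)=\lambda$. The level of a node is now its backlog minus $Q$.

A dial is a node $z$ with no link to $d$. It has a link of capacity 2 from $s$, counted in the definition of $\lambda$, so it receives exactly 1 per slot. Its three outgoing links have capacities $\theta$, $1-\theta$, and 1. They lead respectively to the relays $h$, $h'$, and $o_1$ below. Each relay in the table is realized by (5).

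| Relay | Bias | Incoming arcs, other than from $z$ |
|---|---|---|
| $h$, $h'$ | 3 | $u_{j0}$: 15, where $j$ is the corresponding command bit |
| $o_1$ | 10 | none |
| $o_2$ | 10.5 | $o_1$: 1 |
| $o_3$ | 11 | $o_2$: 1 |
| $o_4$ | −2 | $o_3$: 8; $k_1$: 5.5 |

At rest, $h$ and $h'$ have levels in $[3,3.6]$. The dial sends $\theta+(1-\theta)=1$ per slot, so its level stays constant in $(9,10]$. The link to $o_1$ is idle, including when the dial is exactly at 10.

Suppose that the command bit of $h$ equals 1 at time $t$. Then $u_{j0}$ has level 6 at $t+1$, and $h$ has level at least 18 at $t+2$. The link $z\to h$ is idle for that one slot, so the dial has gained $\theta$ at time $t+3$. The command for $h'$ adds $1-\theta$ in the same way.

If the dial now exceeds 10, it sends one unit to $o_1$. In that case $o_1$, $o_2$, and $o_3$ rise by 1, for one slot each, at times $t+4$, $t+5$, and $t+6$.

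At times of type 1, node $o_4$ has level $-2$ or 6, so both of its incoming arcs are active. At times of type 0, it therefore has level 11.5. Its next level is 6 if $o_3$ is at 12, and $-2$ otherwise.

Thus $o_4$ presents the report at time $t+7$, exactly when the $u$ nodes of layer 2 present the running thread. Connect it with weight 4 to the type-1 copies of the layer-3 gates that read the report, as in Table I. These arcs are idle at times of type 0, when their heads have levels at least 40. All other threads see the report as 0.

*Step 4: Exactness.* Initialize the ring as it stands at a time of type 0 with all threads halted. Then set the nodes $g_{i0}$ of layer 0 to display the start state. Put the dial relays at rest, and let the dials represent $(n,0,0)$. This defines $W^{(n)}$.

The levels described above are bounded independently of $n$ and $t$. Since $\beta\equiv1$, each active arc from a relay carries its weight up to $O(1/Q)$. Relays are emptied in every slot, so these errors do not accumulate.

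Every comparison has margin at least $1/2$, except the comparison of a dial with its relay $o_1$. Those two levels are exact. Indeed, they receive traffic only from $s$ and from the dial, and the dial never runs short. For a sufficiently large fixed $Q$, induction on $t$ shows that the network follows the stated schedule forever. In particular, its backlogs are bounded.

*Step 5: Periodicity.* If the machine halts, all threads reach the same fixed point, and the schedule has period two.

Suppose instead that the machine never halts and that the schedule is eventually periodic. Take a period divisible by $3H$. Over each such period, the first dial of the third counter changes by the same amount $j\theta-j'$, with integers $j\ge1$ and $j'$. This amount is nonzero, which contradicts boundedness. ∎

### *Proof of Claim 5*

Modify the machine in the preceding proof so that it raises one further command bit $j$ in its last step before halting. Add a relay $f$ with bias 4 and an arc $u_{j0}\to f$ of weight 100. Add relays $r'$ and $r''$ with biases 50 and 70.

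Add a source $s'$ with 3 arrivals per slot and initial level 55. Give it an incoming arc from $f$ of weight $10^4$, realized as in (5). Its only outgoing links are link 1, to $r'$, and link 2, to $r''$. They satisfy

$$\gamma_1=\frac{255p_1}{1+255p_2},\qquad\gamma_2=\frac{255p_2}{1+255p_1},\qquad p_1,p_2\in[0,1].$$

Either link alone has rate 8, so the arrivals are strictly feasible. Enlarge $Q$ as needed for Step 4 above.

On any other link with $D_\ell>0$, the surrogate (8) is maximized at full power. The machine therefore runs as before under both algorithms.

Until the final command, the level of $s'$ stays in $(45,61]$. Indeed, link 2 is idle in this range, and $r'$ has level 50 or 58. The level of $s'$ falls by 5 when link 1 is active and rises by 3 otherwise. Link 1 is always active above level 58 and never at or below level 50. So the backlogs are bounded if the machine does not halt.

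If it halts, $f$ reaches level 104 for one slot and sends about $10^4$ units to $s'$. Afterwards $D_1\ge9000$ and $0<D_1-D_2\le21$.

Take natural logarithms in (8), with $\alpha_1=\alpha_2=1$. At $p_1=p_2=1$, its derivatives with respect to $\ln p_1$ and $\ln p_2$ are

$$D_1-\tfrac{255}{256}D_2>0,\qquad D_2-\tfrac{255}{256}D_1>0.$$

By concavity, $(1,1)$ is the unique maximizer. At this point $\gamma_1=\gamma_2$, so tightening keeps $\alpha_1=\alpha_2$ and leaves the maximizer unchanged.

Each link now has rate below 1, while 3 units arrive per slot. The inequalities on $D_1$ and $D_2$ persist, and $W_{s'}$ grows linearly. The backlogs are thus bounded exactly when the machine does not halt. ∎

### *Proof of Claim 6*

Suppose that $W_2=4$ and $W_1=x\in[0,1]$. The derivative of $xc_1+4c_2$ with respect to $p_2$ is at least $4/101.001-0.001>0$. Hence $p_2=100$ at the optimum. Then $c_2>4.6$, so node 2 is emptied and $W_2=4$ again in the next slot.

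Parametrize $p_1$ by $u=c_1=\ln(1+p_1/2)\in[0,U]$, where $U=\ln1.05<0.049$. Put $z=1+p_1/100$. The derivative of the objective with respect to $u$ is $x-X(u)$, where

$$X(u)=\frac{4(2+p_1)}{z(z+100)},\qquad X'(u)=X(u)\Big[1-\frac{2+p_1}{100}\Big(\frac1z+\frac1{z+100}\Big)\Big].$$

The bracket lies in $(0.97,1)$. So $X$ increases from $x_0=8/101=0.0792\ldots$ to $x_1=0.0830\ldots$, and $0<X'<0.084$.

The unique optimal rate $u(x)$ is therefore 0 for $x\le x_0$, equal to $X^{-1}(x)$ on $[x_0,x_1]$, and $U$ for $x\ge x_1$. Since $U<x_0$, node 1 never runs short. Its backlog evolves by the continuous map

$$\Psi(x)=x+\lambda_1-u(x),$$

which sends $[0,1]$ into itself. The slope of $\Psi$ is 1 outside $[x_0,x_1]$ and is less than $-10$ inside.

We have $x_0+\lambda_1<x_1$ and $\lambda_1<U<17\lambda_1$. Hence every orbit enters the invariant interval

$$J=[x_0+\lambda_1-U,\ x_0+\lambda_1]$$

within a bounded time. Among any 17 consecutive points of an orbit in $J$, at least one lies in $(x_0,x_0+\lambda_1]$. All one-sided derivatives of $\Psi^{17}$ on $J$ thus exceed 10 in magnitude. This gives the derivative bound for every orbit that avoids $x_0$ and $x_1$.

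Each iterate $\Psi^{17k}$ has finitely many smooth pieces on $J$, with at most one fixed point in each. So $\Psi$ has countably many periodic points. It is also at most three-to-one. Only countably many orbits therefore hit $x_0$, $x_1$, or a periodic point. Since every periodic orbit is repelling, no other orbit converges to one.

Suppose that the powers approached a periodic sequence. The time average of $u$ is $\lambda_1>0$, so $u$ would have a positive limit along some phase of the period. Along that phase, $x=X(u)$ would converge. By continuity of $\Psi$, the whole orbit would then approach a periodic one, which has been excluded.

All the inequalities used are strict, so the argument applies to all nearby parameter values. ∎
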